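# THE INFORMATION COST OF INSTANCE NORMALIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Full instance normalization (IN) divides each training example by the standard deviation of its input window. In a linear forecaster the division cancels at prediction time, and its occasional catastrophic failures have been traced to the way it reweights least squares. We ask whether a better loss, backbone or optimizer could repair them from the same normalized examples. In general none can, because the division discards information about the optimal forecaster. First, we find the exact asymptotic minimax risk on independent windows. Dividing replaces a harmonic mean of noise variances by an arithmetic mean. On Gaussian windows of length $L>3$ with constant noise variance, this multiplies the excess risk by $(L-1)/(L-3)$, whatever the covariance. Second, when scale is independent of shape, we determine the minimax risk at finite sample sizes for every scale distribution, up to factors that do not depend on that distribution. It is governed by normalized-target energy, so far an empirical diagnostic, and it need not tend to zero. Third, we construct two series with bounded stationary increments, with lag-one autocorrelations $+0.99$ and $-0.99$, whose normalized training sets have exactly the same law. Mean-only IN learns both at the parametric rate.

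## 1 INTRODUCTION

Instance normalization removes two numbers from each window, its mean and its standard deviation $\hat\sigma$. Anonymous (2026) gives an exact risk theory for removing the first. For the second, that paper shows that a linear forecaster feels the division only in training, as least-squares weights $1/\hat\sigma_i^2$. It also observes that the mean square of the normalized targets, the *normalized-target energy* (NTE), separates two catastrophic benchmarks from six harmless ones, while the concentration of the weights does not. It does not claim that NTE is necessary or sufficient for failure.

If the trouble is only a poor choice of weights, it should be easy to fix. One could keep the normalized examples and use a robust loss, clip the targets, or fit a larger model. The matter is timely, since training on normalized targets has recently been recommended for supervised and foundation forecasters (Berthelier et al., 2026; Stepka et al., 2026). We therefore ask: **is the failure the fault of least squares, or has the division removed something that no learner can recover?**

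We work in the case most favorable to normalization. There is no distribution shift, and the optimal forecaster is linear, so the normalized model represents it exactly. Any loss is then a loss of information.

Several ingredients are classical. The formula in Thm. 1 is the efficiency bound of Chamberlain (1987); our task there is to show that the constraints on the hidden scale do not improve it. Clipping is the usual estimator for heavy tails. The new parts are the lower bound for an arbitrary scale distribution and the indistinguishable pair of series.

**Our contributions.**

- **(C1)** The exact asymptotic cost of the division, over all learners (Thm. 1). Keeping only the binary exponent of $\hat\sigma$ limits that cost to a factor $25/16$ under constant noise variance (Cor. 1).
- **(C2)** Finite-sample upper and lower bounds for every scale distribution, stated in terms of NTE (Thm. 2), with a necessary and sufficient condition for learning to be possible at all (Cor. 2).
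- **(C3)** Exact non-identifiability on a single path with overlapping windows, at every lookback and horizon (Thm. 3).

## 2 RELATED WORK

**Normalization in forecasting.** RevIN is due to Kim et al. (2022), and Toner and Darlow (2024) describe its effect on linear model classes. The closest work is Anonymous (2026), whose Theorem 3 compares two least-squares estimators. There the weighted estimator is efficient if the noise scales with the window, and the unweighted one is efficient if it does not. We compare the two *data sets*, over all estimators. Berthelier et al. (2026) find that computing the loss in normalized space helps, and note that scale can carry predictive context. The loss studied here arises even when scale carries no such context. Stepka et al. (2026) show that computing the loss on scaled targets makes training scale-invariant. Our lower bounds hold for every procedure that is invariant to rescaling each example.

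**Unknown variances.** Hiding the scale produces an estimation problem with unobserved, unequal variances. That problem has been studied for Gaussian noise (Chierichetti et al., 2014; Compton and Valiant, 2024; Han et al., 2026) and for symmetric unimodal noise (Pensia et al., 2022; Devroye et al., 2023). Under those assumptions a median is consistent for any fixed distribution of variances. Forecast errors need not be symmetric. Thm. 2 at $L=2$ gives the minimax rate when only the conditional mean and a variance bound are assumed, and consistency can then fail.

**Classical antecedents.** Under a bound on the $\alpha$-th moment, $1<\alpha\le2$, the squared-error rate $T^{-2(\alpha-1)/\alpha}$ is known (Devroye et al., 2016; Sun et al., 2020). Those lower bounds may choose any law in a moment class. Ours must respect one prescribed variance distribution and keep the correct mean at every hidden scale. The recoupling used in Thm. 3 is the device behind the two-envelope paradox (Broome, 1995).

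## 3 SETUP: THE DIVISION HIDES A COVARIATE

Let $L\ge2$ be the lookback and put $n=L-1$. Write $x\in\mathbf 1^\perp\cong\mathbb R^n$ for the window and $y\in\mathbb R$ for the target, both *after* subtracting the window mean. Assume $\hat\sigma=\|x\|/\sqrt L>0$. The *shape* is $z=x/\hat\sigma$, so $\|z\|^2=L$, and the normalized target is $\tilde y=y/\hat\sigma$.

A *design* is a law for $x$ together with a variance bound $V=V(x)\in(0,\infty)$. We assume $s^2=\mathbb E\hat\sigma^2<\infty$ and $\Sigma=\mathbb E[xx^\top]\succ0$, and put $G=\mathbb E[zz^\top]$. For a fixed $R>0$, the model consists of all conditional laws of the target such that, for some $\theta$,

$$\mathbb E[\tilde y\mid x]=\theta^\top z,\qquad |\theta^\top z|\le R,\qquad \operatorname{Var}(\tilde y\mid x)\le V\quad\text{a.s.}$$

In the terminology of Anonymous (2026), the *additive regime* is $V=\sigma^2/\hat\sigma^2$ and the *multiplicative regime* has $V$ constant.

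Let $S$ be a statistic of $x$ that determines $z$. A learner receives $T$ independent copies of $(S,\tilde y)$ and returns any forecaster $\hat f$, linear or not. It may know the design. The minimax excess risk, in the original units, is

$$\mathcal M_T(S)=\inf_{\text{learners}}\ \sup_{\text{model}}\ \mathbb E\big(\hat f(x)-\theta^\top x\big)^2 .$$

Mean-only IN corresponds to $S=x$. Training on normalized examples corresponds to $S=z$, whatever the loss or backbone. So does any learner whose output is unchanged when each example is rescaled separately: rescale example $i$ by $1/\hat\sigma_i$.

The empirical NTE of $j$ examples is $j^{-1}\sum_{i\le j}\tilde y_i^2$. Define its noise part

$$N_j=\frac1j\sum_{i\le j}V(x_i).$$

When the variance bound is attained, the expected NTE given the windows lies between $N_j$ and $N_j+R^2$.

## 4 THE COST OF THE DIVISION, EXACTLY

**Theorem 1 (asymptotic minimax risk).** *Suppose $\mathbb E[1/V]<\infty$, which always holds in the two regimes above. With $1/\infty=0$, put*

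$$J_S=\mathbb E\left[\frac{zz^\top}{\mathbb E(V\mid S)}\right].$$

*Then $T\mathcal M_T(S)\to\operatorname{tr}(\Sigma J_S^{-1})$, where the limit is $+\infty$ if $J_S$ is singular.*

Among windows of a given shape, a learner that sees the scale pays for the harmonic mean of $V$. A learner that does not see it pays for the arithmetic mean.

**Corollary 1 (four cases).** *Under the assumption of Thm. 1:*

*(i) The limits for $S=z$ and $S=x$ agree if and only if $V$ is a function of the shape, as it is in the multiplicative regime.*

*(ii) If $(\hat\sigma,V)$ is independent of $z$, then $T\mathcal M_T(z)\to ns^2\,\mathbb EV$ and $T\mathcal M_T(x)\to ns^2/\mathbb E[1/V]$.*

*(iii) In the additive regime, $T\mathcal M_T(x)\to n\sigma^2$. If also $x=\lambda g$, with $g$ centered Gaussian of any nonsingular covariance and $\lambda>0$ independent of $g$, then*

$$\frac{\mathcal M_T(z)}{\mathcal M_T(x)}\to\frac{L-1}{L-3}\;\mathbb E[\lambda^2]\,\mathbb E[\lambda^{-2}]\qquad(L>3).$$

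*For $L\le3$ the ratio diverges.*

*(iv) In the additive regime, $S=(z,\lfloor\log_2\hat\sigma\rfloor)$ has $\lim T\mathcal M_T(S)\le\frac{25}{16}n\sigma^2$.*

Proofs: App. A. At $L=336$ the division costs Gaussian data 0.6%. If half the windows are 30 times quieter than the rest and the noise is unchanged, it costs a factor of more than 225.

In case (ii) with $\mathbb EV<\infty$, the central limit theorem gives least squares on $(z,\tilde y)$ a limiting covariance of at most $(\mathbb EV)G^{-1}$, which matches the bound. So the estimator blamed for the failures is already asymptotically minimax for the data it is given.

## 5 FINITE SAMPLES: NORMALIZED-TARGET ENERGY SETS THE RISK

Near-constant windows can make $\mathbb EV$ huge or infinite, and Thm. 1 then says little about any practical $T$. In this section $(\hat\sigma,V)$ is independent of $z$, and the law of $V$ is arbitrary. After multiplying $y$ by a constant, we may assume $R\ge1$ and $\mathbb P(V\ge1)\ge3/4$. For $t\ge1$ define

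$$\Phi(M)=\mathbb E\min(V,M^2),\qquad r(t)=\inf_{M\ge1}\left\{\frac{\Phi(M)^2}{M^2}+\frac{\Phi(M)}t\right\}.$$

**Theorem 2 (every scale distribution).** *(i) There is an absolute constant $c>0$ such that, for all $T\ge n$,*

$$\frac cn\,r(T/n)\ \le\ \frac{\mathcal M_T(z)}{s^2}\ \le\ 9R^2\,r(T/n).$$

*If $z$ is uniform on $n$ linearly independent shapes, the lower bound holds with $c$ in place of $c/n$.*

*(ii) Let $\operatorname{med}$ denote the smallest median, and put*

$$\rho(t)=\min\Big\{1,\ \min_{1\le j\le t}\frac{\operatorname{med}N_j}{j}\Big\}.$$

*Then $\rho(t)/32\le r(t)\le12\rho(t)$.*

Proof: App. B. Up to factors depending only on $L$ and $R$, **the best achievable risk is $s^2$ times the typical noise NTE divided by the sample size**, minimized over subsample sizes and capped at $s^2$. The minimum over subsamples is needed because $N_j$ can grow faster than $j$.

The lower bound is a relay across scales. To move the conditional mean, every window must tilt the law of its normalized target. Windows with a larger $V$ cancel that tilt in the observed mixture, and restore their own mean by tilting farther out. Windows with still larger $V$ cancel that tilt in turn. The only visible difference is left at a target value too rare to be sampled reliably.

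**Corollary 2 (when learning is possible).** *$\mathcal M_T(z)\to0$ if and only if $\inf_{M\ge1}\Phi(M)/M=0$. In the additive regime with $\sigma=1$ and $\mathbb P(\hat\sigma\le u)=u^\alpha$ on $(0,1]$, the orders in $T$ are:*

| | $\alpha>2$ | $\alpha=2$ | $1<\alpha<2$ | $0<\alpha\le1$ |
|---|---|---|---|---|
| $\mathcal M_T(x)$ | $1/T$ | $1/T$ | $1/T$ | $1/T$ |
| $\mathcal M_T(z)$ | $1/T$ | $(\log T)/T$ | $T^{-2(\alpha-1)/\alpha}$ | $1$ |

The last column contains simple designs. Take windows that are flat except for one step at a uniform position, with $\hat\sigma$ uniform on $(0,1]$. Then $\alpha=1$, and no amount of normalized data suffices.

The results also explain why weight concentration is a poor diagnostic. For $2<\alpha\le4$ the weights $w_i=\hat\sigma_i^{-2}$ have finite mean and infinite variance. Their effective sample size $(\sum w_i)^2/\sum w_i^2$ is therefore $o(T)$, yet the risk has order $1/T$. Conversely, two equally likely scales give an effective sample size of at least about $T/2$, while the cost in Cor. 1(ii) grows without bound with their ratio.

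## 6 A SINGLE PATH: OPPOSITE FORECASTS, IDENTICAL DATA

On one path, overlap can give back what the division removed. If no window is constant, consecutive normalized examples can be glued together, which recovers the path up to one affine map. Constant windows break this chain. They contribute nothing to the normal equations (Anonymous, 2026, Remark 2), but they can make the loss of information permanent.

An *example* now consists of $L$ inputs and the next $H$ targets. The *normalized record* of a path lists its examples in time order, each known only up to its own shift and positive rescaling. Write $d_t=y_t-y_{t-1}$.

**Theorem 3 (indistinguishable series).** *Fix $L\ge2$, $H\ge1$ and $\varphi\in[1/2,1)$. There are two series, indexed by $\omega=\pm1$, whose increments are stationary, ergodic, bounded by $1$ and not identically zero, and satisfy*

$$\mathbb E[d_{t+1}\mid d_t,d_{t-1},\dots]=\omega\varphi\,d_t .$$

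*They have the following properties.*

*(i) Their normalized records have the same law.*

*(ii) Any learner that maps the record to a linear forecaster with weights summing to one has, on one of the two series, expected one-step risk at least $1+\varphi^2$ times the optimum. If it returns an arbitrary backbone inside the full-IN wrapper, its worse expected excess risk is at least a positive constant independent of $T$.*

*(iii) Mean-only IN least squares recovers the optimal one-step weights of each series with error $O_P(T^{-1/2})$.*

*(iv) For $H=1$ and each integer $K\ge1$, there is a pair with the same increment properties for which (iii) holds uniformly in $K$. Its population NTE on non-constant windows is at most $C(L,\varphi)2^K$, and its two records of length $T$ are within total variation $2(T+L+1)2^{-K}$.*

Proof: App. C. At $\varphi=0.99$, one series has strong momentum and the other has strong reversal, yet an infinite normalized record cannot tell which is which. By (iv), a bound $\nu$ on NTE still allows pairs that take on the order of $\nu$ observations to separate.

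## 7 LIMITATIONS AND CONCLUSION

Thms. 1 and 2 assume independent windows, and their upper bounds use knowledge of the design. Thm. 2 also assumes that scale and noise level are independent of shape, and leaves a factor $n$ open for general shape laws. It concerns the noise part $N_j$, which a realized NTE need not estimate well.

The hard instances have skewed noise, so robust losses can still help when the noise is symmetric. We analyze exact division. A guard $\hat\sigma+\epsilon$ leaks some scale information, and a loss computed after de-normalization uses $\hat\sigma$ directly; our lower bounds for normalized data cover neither. We ran no experiments and do not claim that any benchmark is a worst case.

**Conclusion.** The window's standard deviation can be irrelevant to the normalized forecast and still be needed to learn it, because it tells the learner how far to trust each example. NTE measures the risk of training without it.

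## REFERENCES

Anonymous. The exact risk of instance normalization. Submission to ICLR 2027, 2026.

S. Asmussen. *Applied Probability and Queues*. Springer, 2nd edition, 2003.

G. Berthelier, T. Nabil, E. Le Naour, R. Niamke, S. Perlaza, and G. Neglia. On the role of reversible instance normalization. arXiv:2603.11869, 2026.

J. Broome. The two-envelope paradox. *Analysis*, 55, 1995.

G. Chamberlain. Asymptotic efficiency in estimation with conditional moment restrictions. *Journal of Econometrics*, 34, 1987.

F. Chierichetti, A. Dasgupta, R. Kumar, and S. Lattanzi. Learning entangled single-sample Gaussians. SODA, 2014.

S. Compton and G. Valiant. Near-optimal mean estimation with unknown, heteroskedastic variances. STOC, 2024.

L. Devroye, S. Lattanzi, G. Lugosi, and N. Zhivotovskiy. On mean estimation for heteroscedastic random variables. *Annales de l'IHP, Probabilités et Statistiques*, 59, 2023.

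L. Devroye, M. Lerasle, G. Lugosi, and R. I. Oliveira. Sub-Gaussian mean estimators. *Annals of Statistics*, 44, 2016.

R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1, 1995.

Y. Han, A. Shetty, and J. Shkrob. An empirical Bayes perspective on heteroskedastic mean estimation. arXiv:2603.13499, 2026.

T. Kim, J. Kim, Y. Tae, C. Park, J.-H. Choi, and J. Choo. Reversible instance normalization for accurate time-series forecasting against distribution shift. ICLR, 2022.

A. Pensia, V. Jog, and P.-L. Loh. Estimating location parameters in sample-heterogeneous distributions. *Information and Inference*, 11, 2022.

I. Stepka, W. Potosnak, K. G. Olivares, and A. Dubrawski. Scale-invariant training for time series foundation models. arXiv:2610.07324, 2026.

Q. Sun, W.-X. Zhou, and J. Fan. Adaptive Huber regression. *Journal of the American Statistical Association*, 115, 2020.

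W. Toner and L. Darlow. An analysis of linear time series forecasting models. ICML, 2024.

H. L. Van Trees. *Detection, Estimation, and Modulation Theory, Part I*. Wiley, 1968.

# APPENDIX

## A PROOFS FOR SECTION 4

Projecting $\hat f$ in $L^2$ onto the linear functions of $x$ does not increase its excess risk. In Apps. A and B we may therefore take the output to be a vector $\hat\theta$, with loss $\|\hat\theta-\theta\|_\Sigma^2$.

### A.1 Upper bound in Theorem 1

Assume $J_S\succ0$ and fix $\eta>0$. Put $v=\mathbb E(V\mid S)$, $w=1/(v+\eta)$ and $A=\mathbb E[w\,zz^\top]\succ0$. Given a starting point $\theta_0$ and $b$ fresh examples, set

$$\theta_1=\theta_0+A^{-1}\frac1b\sum_{i\le b}w_iz_i(\tilde y_i-\theta_0^\top z_i).$$

Then $\mathbb E\theta_1=\theta$. Since $w^2v\le w$, $w^2\le w/\eta$ and $\|z\|^2=L$,

$$\operatorname{Cov}(\theta_1)\preceq\frac1b\Big(1+\frac{L\|\theta-\theta_0\|^2}{\eta}\Big)A^{-1}.$$

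Apply this step from $\theta_0=0$ with $b=\lceil\sqrt T\rceil$. The parameter set is bounded, so the result has mean squared error $O(T^{-1/2})$ uniformly over the model. Apply the step again, from that result, with the remaining examples. This gives $\limsup T\mathcal M_T(S)\le\operatorname{tr}(\Sigma A^{-1})$. Finally, $A\uparrow J_S$ as $\eta\downarrow0$. □

### A.2 Lower bound in Theorem 1

Fix $0<\eta<1<M$, and write $m=\theta^\top z$ and $V_M=\min(V,M^2)$. Restrict $\theta$ to a ball around $0$ on which $|m|\le\min\{R,\eta/(2M)\}$. Consider the following submodel.

- If $V<\eta$, let $\tilde y\sim\mathcal N(m,V)$.
- If $V\ge\eta$, let $\tilde y=\pm M$ with probabilities $(V_M\pm mM)/(2M^2)$, and $\tilde y=0$ otherwise.

In both cases the mean is $m$ and the variance is at most $V$.

Tell the learner which case occurred, and reveal $x$ in the first case. This can only lower the minimax risk. In the first case the Fisher information for $m$ is $1/V$. In the second, the target given $S$ has the same three-point form, with $V_M$ replaced by $\bar V=\mathbb E(V_M\mid S,V\ge\eta)\ge\eta$. Its information for $m$ is $\bar V/(\bar V^2-m^2M^2)$.

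The information matrix $I(\theta)$ of one example is thus continuous. With $0/0=0$,

$$I(0)=\mathbb E\Big[\frac{zz^\top\mathbb 1\{V<\eta\}}V\Big]+\mathbb E\Big[zz^\top\frac{\mathbb P(V\ge\eta\mid S)^2}{\mathbb E(V_M\mathbb 1\{V\ge\eta\}\mid S)}\Big].\tag{1}$$

Let $\pi$ be a smooth prior density, supported inside the ball, with finite information matrix $I_\pi$. The van Trees inequality (Van Trees, 1968; Gill and Levit, 1995) states that the Bayes error matrix of any estimator satisfies

$$\mathbb E(\hat\theta-\theta)(\hat\theta-\theta)^\top\succeq\Big(T\int I\,d\pi+I_\pi\Big)^{-1}.$$

Let $T\to\infty$ and then shrink the prior to $0$. This gives $\liminf T\mathcal M_T(S)\ge\operatorname{tr}(\Sigma I(0)^{-1})$.

Now let $M\to\infty$ in (1). The ratio in the second term is at most $1/\eta$ and decreases to the same ratio with $V$ in place of $V_M$. By Cauchy–Schwarz, that limit is at most the integrable variable $\mathbb E(1/V\mid S)$. It tends to $1/\mathbb E(V\mid S)$ as $\eta\to0$, while the first term of (1) tends to $0$. Hence $I(0)\to J_S$ by dominated convergence. Since $\Sigma\succ0$, the trace converges to the claimed limit, also when $J_S$ is singular. □

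### A.3 Proof of Corollary 1

(i) We have $J_x-J_z=\mathbb E\big[zz^\top\{\mathbb E(1/V\mid z)-1/\mathbb E(V\mid z)\}\big]$. By Jensen's inequality the expression in braces is nonnegative, and it vanishes almost surely exactly when $V$ is a function of $z$. Since $\|z\|^2=L$, this is equivalent to $J_x=J_z$. The map $J\mapsto\operatorname{tr}(\Sigma J^{-1})$ is strictly decreasing.

(ii) Here $\Sigma=s^2G$, $J_z=G/\mathbb EV$ and $J_x=\mathbb E[1/V]\,G$.

(iii) In the additive regime $J_x=\Sigma/\sigma^2$. Let $C=\operatorname{Cov}(g)$. In polar coordinates, given the direction $u$ of $g$, the variable $\|g\|^2u^\top C^{-1}u$ is $\chi^2_n$. Thus

$$\kappa:=\mathbb E(\hat\sigma^2\mid z)\,\mathbb E(\hat\sigma^{-2}\mid z)=\mathbb E[\lambda^2]\,\mathbb E[\lambda^{-2}]\,\frac n{n-2}$$

for $n>2$, and $\kappa=\infty$ otherwise. As $\kappa$ does not depend on $z$, we get $J_z=J_x/\kappa$.

(iv) Given $S$, the variable $V$ lies in an interval whose endpoints have ratio $4$. Kantorovich's inequality gives $\mathbb E(V\mid S)\,\mathbb E(1/V\mid S)\le(1+4)^2/16$. Therefore $J_S\succeq\frac{16}{25}J_x$. □

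## B PROOFS FOR SECTION 5

Throughout, $\Sigma=s^2G$, and $3/4\le\Phi(M)\le M^2$ for $M\ge1$. In particular $0<r(t)\le2$.

### B.1 Upper bound in Theorem 2(i)

Fix $M\ge1$. Let $\bar y$ be $\tilde y$ clipped to $[-(M+R),M+R]$, and put $\hat\theta=G^{-1}T^{-1}\sum_iz_i\bar y_i$. Write $m=\theta^\top z$ and $e=\tilde y-m$.

**Bias.** The variable $\bar y-m$ is $e$ clipped to an interval that contains $[-M,M]$ and lies in $[-3RM,3RM]$. Since $(|e|-M)_+\le e^2/(4M)$,

$$|\mathbb E(\bar y\mid x)-m|\le\min\Big\{\frac V{4M},\,3RM\Big\}\le\frac{3R\min(V,M^2)}M .$$

Independence of $V$ and $z$ gives $|\mathbb E(\bar y\mid z)-m|\le3R\Phi(M)/M$. The function $(\mathbb E\hat\theta-\theta)^\top z$ is the $L^2$ projection of this bias onto linear functions. Hence $\|\mathbb E\hat\theta-\theta\|_G^2\le9R^2\Phi(M)^2/M^2$.

**Variance.** We have

$$\mathbb E(\bar y^2\mid x)\le\min\{R^2+V,\,4R^2M^2\}\le R^2+4R^2\min(V,M^2),$$

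so $\mathbb E(\bar y^2\mid z)\le6R^2\Phi(M)$. Since $\mathbb E[z^\top G^{-1}z]=n$, the variance in the $G$-norm is at most $6R^2n\Phi(M)/T$.

Add the two terms and optimize over $M$. □

### B.2 The relay lemma

**Lemma 1.** *Let $W\ge1$ be a random variable, $K\ge0$ an integer and $D\in(0,1]$. Suppose $\mathbb E\min(W,4^k)\ge D2^k$ for $0\le k<K$. Then for each $|m|\le D/50$ there is a conditional law given $W$, with mean $m$ and second moment at most $W$, such that the marginal laws $Q_m$ satisfy*

$$\chi^2(Q_m\,\|\,Q_{-m})\le\frac{8m^2}{\mathbb E\min(W,4^K)} .$$

*Proof.* Write $W=W(u)$, with $u$ uniform on $(0,1)$ and $W(\cdot)$ nondecreasing. It suffices to build laws given $u$, since they can then be averaged over $u$ given $W$.

**Step 1 (assigning windows to scales).** For each $k<K$ we define a function $f_k\ge0$ with $\int_0^1f_k=1$. Call $k$ *high* if $\mathbb P(W\ge4^k)\ge D2^{-k-1}$, and in that case set

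$$I_k=\{u:\ D2^{-k-2}<1-u<D2^{-k-1}\},\qquad f_k=\frac{2^{k+2}}D\,\mathbb 1_{I_k}.$$

On this set $W\ge4^k$. Otherwise call $k$ *low*. The hypothesis then gives $\mathbb E[W;W<4^k]\ge D2^{k-1}$, and we set

$$I_k=\Big\{u:\ D2^{k-2}<\int_0^uW<D2^{k-1}\Big\},\qquad f_k=\frac{2^{2-k}}D\,W\,\mathbb 1_{I_k}.$$

On this set $W<4^k$.

In both cases $\int f_k=1$, $2^{-k}f_k\le4/D$ and $2^kf_k\le4W/D$. The sets $I_k$ with $k$ high are pairwise disjoint, and so are those with $k$ low. Each $u$ therefore lies in at most two of them, and

$$\sum_{k<K}2^{-k}f_k\le\frac8D,\qquad\sum_{k<K}2^kf_k\le\frac{8W}D.\tag{2}$$

**Step 2 (telescoping).** Let $\psi_k=2^{-k-1}(\delta_{2^k}-\delta_{-2^k})$. This odd signed measure has first moment $1$. Its variation $|\psi_k|$ has mass $2^{-k}$ and second moment $2^k$. Define

$$\nu_u=\psi_0+\sum_{k<K}f_k(u)\,(\psi_{k+1}-\psi_k).$$

Each $\nu_u$ is odd with first moment $1$, and $\int_0^1\nu_u\,du=\psi_K$. By (2), the symmetric measure $|\nu_u|$ has mass at most $1+12/D\le13/D$. Its second moment is at most $1+24W/D\le25W/D$.

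**Step 3 (the laws).** Consider the nonnegative measure

$$m\nu_u+\frac D{50}|\nu_u|+\frac14\min\Big(1,\frac{W}{4^K}\Big)\big(\delta_{2^K}+\delta_{-2^K}\big).$$

Its mass does not depend on $m$ and is at most $13/50+1/2<1$. Put the remaining mass at $0$. The resulting law has mean $m$ and second moment at most $W/2+W/2$.

The marginal is $Q_m=Q_0+m\psi_K$. So $Q_m$ and $Q_{-m}$ differ only at $\pm2^K$, by $|m|2^{-K}$ at each point. Under either law, each of these points has mass at least $4^{-K-1}\mathbb E\min(W,4^K)$. Summing the two terms of the $\chi^2$ divergence proves the bound. □

### B.3 Lower bound in Theorem 2(i)

**Choosing the last scale.** Put $t=T/n$, $D=\sqrt{r(t)/2}\le1$ and $\Delta=D/100$. Let $K\ge0$ be the least integer with $\Phi(2^K)\le4^K/t$. It exists because $\Phi(M)/M^2\to0$.

At $M=2^k$ with $k<K$, the first term in the definition of $r(t)$ is the larger one. At $k=K$ the second term is at least as large as the first. Therefore

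$$\Phi(2^k)\ge D2^k\quad(k<K),\qquad\Phi(2^K)\ge D^2t.\tag{3}$$

Let $W$ have the law of $V$ given $V\ge1$. It is stochastically larger than $V$, so (3) also holds for $W$, and Lemma 1 applies.

**Masking the low-noise windows.** Let $p=\mathbb P(V<1)\le1/4$. For $|m|\le\Delta$ put $m'=m/(1-2p)$, so that $|m'|\le2|m|\le D/50$. Generate the target as follows.

- If $V<1$, set $\tilde y=m$.
- If $V\ge1$, set $\tilde y=-m$ with probability $p/(1-p)$. Otherwise use the law from Lemma 1 with mean $m'$.

Given $V$, the mean is $m$ and the variance is at most $V$. The marginal law is $P_m=p\delta_m+p\delta_{-m}+(1-2p)Q_{m'}$. Convexity of the Kullback–Leibler divergence, the bound $\mathrm{KL}\le\chi^2$, Lemma 1 and (3) give

$$\mathrm{KL}(P_m\,\|\,P_{-m})\le\frac{32m^2}{D^2t}=0.0032\,\frac{m^2}{\Delta^2t}.\tag{4}$$

Use this construction with $m=\theta^\top z$. Since $V$ is independent of $z$, the law of $\tilde y$ given $z$ is $P_{\theta^\top z}$.

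**General shapes.** Since $\operatorname{tr}G=L$, the top eigenvalue of $G$ is at least $L/n$. Choose $\theta$ along a top eigenvector with $\|\theta\|_G^2=\Delta^2/n$. Then $\|\theta\|^2\le\Delta^2/L$, so $|\theta^\top z|\le\Delta\le R$.

By (4), the samples under $\theta$ and $-\theta$ have divergence at most $0.0032\,T/(nt)=0.0032$. By Pinsker's inequality their total variation distance is at most $0.04$. For every $\hat\theta$,

$$\tfrac12\|\hat\theta-\theta\|_G^2+\tfrac12\|\hat\theta+\theta\|_G^2\ge\|\theta\|_G^2 .$$

Integrating against the common part of the two sample laws gives

$$\frac{\mathcal M_T(z)}{s^2}\ge\frac{0.96\,\Delta^2}n\ge\frac{r(t)}{21000\,n}.$$

**Independent shapes.** Suppose $z$ is uniform on linearly independent vectors $z^{(1)},\dots,z^{(n)}$. The values $m_j=\theta^\top z^{(j)}$ can be prescribed freely. Give them independent fair signs and magnitude $\Delta$. The loss is $s^2n^{-1}\sum_j(\hat m_j-m_j)^2$.

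Flipping one sign changes the sample law by a divergence of at most $(T/n)(0.0032/t)=0.0032$. The preceding argument, applied conditionally on the other signs, gives $\mathbb E(\hat m_j-m_j)^2\ge0.96\,\Delta^2$ for each $j$. Hence $\mathcal M_T(z)/s^2\ge r(t)/21000$. □

### B.4 Proof of Theorem 2(ii) and Corollary 2

**The bound $\rho\le32r$.** Fix $M\ge1$ and put $q=\Phi(M)/M^2$. If $q>1/4$, then $\Phi(M)^2/M^2>1/16\ge\rho(t)/16$.

Otherwise let $j=\lfloor\min\{t,1/(4q)\}\rfloor\ge1$. Then $\mathbb P(\max_{i\le j}V_i>M^2)\le jq\le1/4$. By Markov's inequality, $j^{-1}\sum_i\min(V_i,M^2)$ exceeds $4\Phi(M)$ with probability at most $1/4$. Hence $\operatorname{med}N_j\le4\Phi(M)$, and

$$\rho(t)\le\frac{4\Phi(M)}j\le8\Phi(M)\max\Big\{\frac1t,\,4q\Big\}\le32\Big\{\frac{\Phi(M)^2}{M^2}+\frac{\Phi(M)}t\Big\}.$$

**The bound $r\le12\rho$.** Fix $j\le t$ and set $M^2=j\operatorname{med}N_j$. Then $M\ge1$, because $\mathbb P(V<1)\le1/4$. With $q$ as above, the inequality $1-e^{-u}\ge(1-e^{-1})\min(u,1)$ gives

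$$\frac1{2e}\le\mathbb E\,e^{-jN_j/M^2}\le\exp\{-(1-e^{-1})jq\}.$$

Thus $jq\le3$, that is, $\Phi(M)\le3M^2/j$. It follows that

$$r(t)\le\frac{9M^2}{j^2}+\frac{3M^2}{jt}\le\frac{12\operatorname{med}N_j}j .$$

Together with $r\le2$, this proves (ii).

**Corollary 2.** As $t\to\infty$, $r(t)$ decreases to $\inf_{M\ge1}\Phi(M)^2/M^2$, which gives the criterion.

In the example, $\Phi(M)=1+\int_1^{M^2}v^{-\alpha/2}\,dv$. This is bounded for $\alpha>2$, equals $1+2\log M$ for $\alpha=2$, and has order $M^{2-\alpha}$ for $\alpha<2$. Optimizing over $M$ gives the first three columns. For $\alpha\le1$ we have $\Phi(M)\ge2M-1\ge M$, so $r(t)\ge1$. The row for $\mathcal M_T(x)$ is Cor. 1(iii). □

## C PROOF OF THEOREM 3

### C.1 Three decompositions of one law

For $j\ge1$ define

$$p_j^0=\tfrac12\delta_{-2^j}+\tfrac12\delta_{2^j},\qquad p_j^{+}=\tfrac12\delta_{-2^j}+\tfrac14\delta_{2^{j+1}}+\tfrac14\delta_2,$$

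and let $p_j^-$ be the reflection of $p_j^+$. Their means are $0$, $1/2$ and $-1/2$. Comparing the masses at each point $\pm2^j$ shows that

$$\sum_j2^{-j}p_j^0=\sum_j2^{-j}p_j^+=\sum_j2^{-j}p_j^-=:Q.\tag{5}$$

### C.2 Construction

Put $a=\sqrt\varphi$ and $b=8\varphi/(1-a)>1$. The increments form independent cycles. Each cycle is a *burst* of nonzero increments followed by $L+H$ zeros.

**Types.** For each cycle draw independent *types* $(\varepsilon_i,j_i,\ell_i)$, $i\ge1$. Here $\varepsilon_i$ is a fair sign and, independently, $\mathbb P(j_i=j)=2^{-j}$. The probability law $\ell_i$ is chosen as follows.

- If $\varepsilon_i=\omega$, an independent fair coin sets $\ell_i=\delta_0$ or $\ell_i=p^0_{j_i}$. In either case $\ell_i$ has mean $0$.
- If $\varepsilon_i=-\omega$, then $\ell_i=\frac12\delta_0+\frac12p^\omega_{j_i}$, which has mean $\omega/4$.

Let $\tau$ be the first index with $\ell_\tau=\delta_0$. It is geometric with parameter $1/4$, so it is finite.

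**Bursts.** The burst starts in type $1$, with first increment

$$\xi\prod_{i<\tau}\big(2^{j_i+1}b\big)^{-1},\tag{6}$$

where $\xi$ is an independent fair sign. In type $i$, the next increment is the current one times a random multiplier.

- With probability $a$, the multiplier is $\varepsilon_ia$ and the type is kept.
- With probability $1-a$, the multiplier is $b\Lambda_i$ with $\Lambda_i\sim\ell_i$, and the type becomes $i+1$.

The burst ends at the first zero multiplier.

**Boundedness.** The burst cannot continue past type $\tau$. Each earlier type contributes at most one multiplier of modulus above $1$, and that multiplier has modulus at most $2^{j_i+1}b$. By (6), $|d_t|\le1$.

**The skeleton.** Call $\xi$, the signs $\varepsilon_i$ and the multipliers the *skeleton* of the cycle. By (5), the law of $\Lambda_i$ given $\varepsilon_i$ is $\frac12\delta_0+\frac12Q$, for either sign and either $\omega$. Each $\ell_i$ is sampled at most once, and the types are independent. The law of the skeleton therefore does not depend on $\omega$. In particular, the burst length is geometric with parameter $(1-a)/2$.

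The cycles are i.i.d. with finite mean length, so the process has a stationary ergodic version, determined by the cycle law (Asmussen, 2003, Ch. VI). We use that version. Its skeleton process again has a law free of $\omega$.

**The conditional mean.** The types and history of the current cycle form a Markov state. Within a burst, the expected multiplier given this state is

$$\varepsilon_ia^2+(1-a)\,b\cdot\operatorname{mean}(\ell_i).$$

For $\varepsilon_i=\omega$ this equals $\omega\varphi$. For $\varepsilon_i=-\omega$ it equals $-\omega\varphi+2\omega\varphi=\omega\varphi$. If $d_t=0$, the next increment is either zero or has a fresh fair sign, so its mean is $0$. The increments are bounded, and the tower property gives $\mathbb E[d_{t+1}\mid d_t,d_{t-1},\dots]=\omega\varphi d_t$.

### C.3 The four claims

**(i)** An example involves $L+H-1$ consecutive increments, so it meets at most one burst. Up to shift and positive scale, it is a function of the skeleton process, whose law is the same for both series.

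**(ii)** By (i), the learner's output has the same law on both series. Put $e_t=d_t-\omega\varphi d_{t-1}$. The optimal one-step risk is $R^\star_\omega=\mathbb Ee_t^2=(1-\varphi^2)\mathbb Ed_t^2>0$.

A linear forecaster with weights summing to one can be written as $y_t+\sum_{k=1}^n\beta_kd_{t+1-k}$. It differs from the optimum by $(\beta_1-\omega\varphi)e_t$ plus a function of earlier increments. Its excess risk is therefore at least $(\beta_1-\omega\varphi)^2R^\star_\omega$. The average of $(\beta_1-\omega\varphi)^2$ over $\omega=\pm1$ is at least $\varphi^2$.

Now let $g$ be any backbone, with forecast $\hat\mu+\hat\sigma g(z)$, where $\hat\mu$ is the window mean. On non-constant windows the optimum has this form with $g_\omega(z)=z_L+\omega\varphi(z_L-z_{L-1})$. Let $h_\omega(z)=\mathbb E_\omega(\hat\sigma^2\mid z)>0$. Since $z$ has the same law on both series, the two excess risks of $g$ sum to at least

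$$2\varphi^2\,\mathbb E\big[\min(h_+,h_-)\,(z_L-z_{L-1})^2;\ \hat\sigma>0\big].$$

This is positive and does not depend on $g$ or $T$.

**(iii)** Mean-only IN least squares regresses $d_{t+1}$ on $(d_t,\dots,d_{t-n+1})$. With probability $(1-a)/4$, a cycle has $\tau=1$ and its burst ends at once. Such a burst is an isolated increment $\pm1$, and the $n$ windows that contain it add the identity matrix to the Gram matrix.

By the renewal law of large numbers, the smallest eigenvalue of the Gram matrix grows at least linearly in $T$. The score $\sum_t(d_t,\dots,d_{t-n+1})^\top e_{t+1}$ is a martingale with second moment at most $4nT$. The estimation error is therefore $O_P(T^{-1/2})$.

**(iv)** Replace each $j_i$ by $\min(j_i,K)$. Boundedness and the conditional mean are unaffected. So is the joint law of the signs $\varepsilon_i$, the times of type changes and the burst endings, and this law is still free of $\omega$. The proof of (iii) does not involve $K$.

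Given those variables, the nonzero draws $\Lambda_i$ are independent. Each has a law within total variation $\mathbb P(j_i>K)=2^{-K}$ of $Q$. A record of length $T$ spans fewer than $T+L+1$ increments. It is determined by the zero pattern in that span, the multipliers inside it, and the sign of each burst's first increment in the span. Because of $\xi$, these signs are fair and independent of the rest. Coupling the draws one at a time gives the total variation bound.

It remains to bound NTE. On a non-constant window, $|z_L|\le\sqrt L$ and $|d_t|/\hat\sigma\le\sqrt{2L}$. If $d_t=0$ on such a window, then $d_{t+1}=0$. If $d_t\ne0$, the current index $j_i$ has its original law, since it is independent of the timing. The next multiplier then has second moment at most

$$1+b^2\,\mathbb E\,4^{\min(j_i,K)+1}\le1+12b^22^K .$$

Since $\tilde y=z_L+d_{t+1}/\hat\sigma$, we conclude that

$$\mathbb E(\tilde y^2\mid\hat\sigma>0)\le2L+4L\,(1+12b^22^K)\le C(L,\varphi)\,2^K.\qquad\square$$
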